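# On the Strength of Sparse Facets of Scheduling Polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas's clique polyhedron is the closed convex hull of the starting time vectors of $p$ operations on one machine. The data are release dates and integer separation times between $1$ and $\Delta$ that satisfy the triangle inequality. Facets with few positive coefficients are cheap to generate. We determine how much can be lost by using only these, measured by the worst ratio over nonnegative linear objectives.

For fixed $k\ge2$ and all $p>k$, the facets with at most $k$ positive coefficients have worst-case ratio $\Theta(p+(p\Delta)^{1/k})$. To guarantee a ratio $\rho\ge\max\{2,\ln^3p\}$, it is necessary and sufficient to allow $\Theta(\min\{p,\,1+p/\rho+\log_\rho\Delta\})$ coefficients.

When $\Delta$ is unrestricted, there is for every $p$ and $\rho$ an instance in which any finite system of valid inequalities in the starting times with ratio at most $\rho$ must use all $2^p-1$ possible supports. Conversely, $2^{(1+o(1))p}$ inequalities always suffice for ratio $O(\log^2p)$. An explicit family, separable in $O(p^3)$ operations, has ratio $O(p)$.

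## Contents

1. Introduction
2. Some Properties of Clique Relaxations
3. Cliques on Which Sparse Facets Are Weak
4. Constructing Schedules from a Point of a Relaxation
5. The Strength of Sparse Facets
6. Approximation by Dense Inequalities

## 1. Introduction

Let $K$ be a set of operations that share a machine. Operation $j$ may not start before time $L_j\ge0$. If $i$ precedes $j$, their starting times must differ by at least $d_{ij}$, which accounts for processing and set-up. A *schedule* is thus a point of

$$T(K)=\{t\in\mathbb R^K:\ t\ge L,\quad t_j-t_i\ge d_{ij}\ \vee\ t_i-t_j\ge d_{ji}\ \text{ for all } i\ne j\}.$$

Following Balas [2], we view $K$ as a complete digraph, or *clique*, whose arc lengths $d_{ij}$ are positive integers satisfying the triangle inequality. We put $d_{ii}=0$ and $P(K)=\operatorname{clconv}T(K)$. Throughout, $p\ge3$ and $|K|\le p$.

Balas showed that the facet inducing inequalities of $P(H)$, for $H\subset K$, remain facet inducing for $P(K)$. The cost of generating such an inequality therefore depends on the size of its support and not on $|K|$. He gave formulas for supports of size one and two, and for size three under regularity and nondegeneracy assumptions. Applegate and Cook [1] used cuts of this kind in job shop computations. Our question is how closely the facets with small support approximate $P(K)$.

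Let $P_k(K)$ be the polyhedron defined by the facet inducing inequalities of $P(K)$ with at most $k$ nonzero coefficients. As in Goemans [8], we measure a relaxation $Q\supseteq P(K)$ by

$$\operatorname{gap}(Q)=\inf\{\rho\ge1:\ \rho Q\subseteq P(K)\}.$$

The inclusion says that for every $w\ge0$, the minimum of $wt$ over schedules is at most $\rho$ times the bound supplied by $Q$. Let $\Gamma(p,k,\Delta)$ be the supremum of $\operatorname{gap}(P_k(K))$ over cliques with at most $p$ nodes and arc lengths at most $\Delta$.

The closest earlier result concerns the case $L=0$, $d_{ij}=\pi_i$, which has no set-ups. Queyranne [12] proved that $P(K)$ is then described by

$$\sum_{j\in S}\pi_jt_j\ \ge\sum_{\{i,j\}\subseteq S}\pi_i\pi_j,\qquad \emptyset\ne S\subseteq K.$$

Averaging over the $k$-subsets of $S$ gives $\operatorname{gap}(P_k(K))\le(p-1)/(k-1)$ for $2\le k\le p$, whatever the processing times. See [13] for a survey of related polyhedra. Sparse approximations of general polytopes, measured by Euclidean distance, were studied by Dey, Molinaro and Wang [5], and by Dey, Iroume and Molinaro [4], who also allow a limited number of dense inequalities.

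With set-ups, minimizing $wt$ is a weighted directed latency problem. Approximation algorithms for directed latency [3, 6, 7, 11] use relaxations with additional variables. We know of no earlier analysis of $\Gamma$, or of the number of inequalities in the variables $t$ needed to approximate $P(K)$.

The paper is arranged as follows. Section 2 extends the inequalities with one and two coefficients to a family with arbitrary supports, which we call chain inequalities. Section 3 uses them to prove the lower bounds. In particular, the gap of $P_{p-1}(K)$ is not bounded by any function of $p$, and a single clique can make each of the $2^p-1$ supports indispensable.

Section 4 converts a point of a relaxation into a random schedule. Bucketing on a geometric time scale and joining the buckets are standard in latency problems, and Friggstad and Swamy [7] use one distinguished node per scale. The additional difficulty here is that a point of $P_k(K)$ supplies unrelated distributions of schedules on different $k$-sets, so each deduction must fit within $k$ nodes.

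Section 5 shows that, for absolute constants $c,C>0$ and $2\le k<p$,

$$\frac ck\left(p+(p\Delta)^{1/k}\right)\ \le\ \Gamma(p,k,\Delta)\ \le\ C\left(p+k(p\Delta)^{1/k}\right).$$

It also determines, up to absolute constants, the support size needed for any prescribed gap $\rho\ge\max\{2,\ln^3p\}$. Section 6 shows that the count $2^p-1$ is nearly best possible. A system of $p^32^p$ inequalities achieves gap $O(p)$, and one of $2^{p+O(p/\log p)}$ inequalities achieves gap $O(\log^2p)$.

## 2. Some Properties of Clique Relaxations

Every sequence $j(1),j(2),\dots$ of the nodes has an *earliest schedule*, given by

$$s_{j(1)}=L_{j(1)},\qquad s_{j(i)}=\max\{L_{j(i)},\ s_{j(i-1)}+d_{j(i-1)j(i)}\}.$$

A *random schedule* is a random vector taking finitely many values in $T(K)$. The following facts are essentially in [2, Sections 3 and 4].

**Proposition 2.1.**

(i) A vector $t$ belongs to $P(K)$ if and only if some random schedule $s$ has $\mathbb Es\le t$. Valid inequalities $\alpha t\ge\alpha_0$ have $\alpha\ge0$.

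(ii) For $H\subseteq K$, the projection of $P(K)$ on $\mathbb R^H$ is $P(H)$.

(iii) A vector $t$ belongs to $P_k(K)$ if and only if $t_H\in P(H)$ whenever $|H|\le k$.

**Proof.** Each schedule dominates the earliest schedule of its sequence. Each unit vector is a recession direction of $P(K)$, because any operation can be placed last and delayed. Hence $P(K)$ is the convex hull of the earliest schedules plus $\mathbb R^K_+$, which gives (i).

Schedules for $K$ restrict to $H$, and schedules for $H$ extend to $K$ by appending the other nodes. This gives (ii).

A facet inducing inequality of $P(H)$ defines a face of $P(K)$ that projects onto that facet. This face has all unit vectors outside $H$ as recession directions, so it is a facet. Together with (ii), this proves (iii). ∎

A *chain* for a node $h$ is a sequence $J=(j_1,\dots,j_m)$ of nodes other than $h$. It may be empty and may contain repetitions. Put $j_{m+1}=h$, and for $R>0$ define the linear form

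$$\psi_R(J,h;t)=\frac{t_{j_1}}R+\sum_{i=1}^m\frac{t_{j_{i+1}}}{d_{j_ih}}.$$

For the empty chain this is $t_h/R$.

**Lemma 2.2.** If a schedule $s$ has $s_h\ge R$, then $\psi_R(J,h;s)\ge1$. Consequently, a random schedule with $\mathbb Es\le t$, on any node set containing $J$ and $h$, satisfies

$$\Pr[s_h\ge R]\le\psi_R(J,h;t).\tag{2.1}$$

**Proof.** If no node of $J$ precedes $h$, then $s_{j_1}\ge s_h\ge R$. Otherwise let $i$ be the largest index such that $j_i$ precedes $h$. Then $s_{j_{i+1}}\ge s_h\ge d_{j_ih}$. In either case one term of $\psi_R$ is at least $1$, and all terms are nonnegative. Taking expectations gives (2.1). ∎

The largest-index argument is of the kind used for mixing inequalities [9].

**Proposition 2.3.** Let $J,J'$ be chains for distinct nodes $h,h'$. The following *chain inequalities* are valid for $P(K)$:

$$\psi_{L_h}(J,h;t)\ge1\qquad\text{if }L_h>0,\tag{2.2}$$

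$$\psi_{d_{h'h}}(J,h;t)+\psi_{d_{hh'}}(J',h';t)\ge1.\tag{2.3}$$

**Proof.** Every schedule has $s_h\ge L_h$. It also has $s_h\ge d_{h'h}$ or $s_{h'}\ge d_{hh'}$. Apply Lemma 2.2. ∎

With empty chains, (2.2) is $t_h\ge L_h$, and (2.3) is Balas's two-coefficient inequality for $L=0$. Taking $h'=j_1$, $J'$ empty and $J=(j_2,\dots,j_m)$ in (2.3) gives

$$\frac{t_{j_1}}{d_{hj_1}}+\sum_{i=1}^m\frac{t_{j_{i+1}}}{d_{j_ih}}\ge1,\qquad j_{m+1}=h.\tag{2.4}$$

## 3. Cliques on Which Sparse Facets Are Weak

To prove $\operatorname{gap}(Q)\ge1/\varepsilon$, it suffices to find a valid inequality $\alpha t\ge1$ and a point of $Q$ with $\alpha t\le\varepsilon$.

All our examples are *layered cliques*. Each node $u$ has a layer $\nu(u)\in\{0,\dots,m\}$, and $L=0$. For given integers $1\le a_0\le\dots\le a_m$ and $u\ne v$, set

$$d_{uv}=\begin{cases}1&\text{if }\nu(u)<\nu(v),\\ a_{\nu(u)}&\text{if }\nu(u)\ge\nu(v).\end{cases}$$

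One may think of the layers as increasingly dark colours. Moving to a darker colour is quick, while any other move requires cleaning out the present colour.

Balas calls a clique *regular* if $L_i+d_{ij}>L_j$ for $i\ne j$ and the triangle inequality is strict on distinct nodes. Layered cliques are regular. Indeed, $d_{uw}<d_{uv}+d_{vw}$ is clear if $\nu(u)<\nu(w)$. Otherwise, either $\nu(v)\le\nu(u)$ and $d_{uv}=d_{uw}$, or $\nu(v)>\nu(u)\ge\nu(w)$ and $d_{vw}\ge d_{uw}$.

**Theorem 3.1.** Let $M\ge2$ be an integer, $K=\{1,\dots,p\}$ and $L=0$. Let $d_{ij}=1$ for $i<j$ and $d_{ij}=M^i$ for $i>j$. Suppose $Q\subseteq\mathbb R^K$ is defined by finitely many inequalities valid for $P(K)$, and $\operatorname{gap}(Q)<M/p^2$. Then every nonempty $H\subseteq K$ is the support of one of these inequalities.

**Proof.** Suppose no inequality has support $H$. We specify $t_H$ so that its restriction to each proper subset $H'\subset H$ lies in $P(H')$. Then all inequalities with support inside $H$ hold. The others hold once the coordinates outside $H$ are large enough. Thus $t_H$ extends to a point of $Q$.

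If $H=\{h\}$, take $t_h=-1$. The gap is then infinite.

Otherwise write $H=\{h<j_1<\dots<j_m\}$ and $j_{m+1}=h$. Put $c_0=1$ and $c_i=d_{j_ih}$ for $1\le i\le m$, so that $c_i\ge Mc_{i-1}$. Define

$$t_{j_1}=0,\qquad t_{j_{i+1}}=pc_i/M\quad(1\le i\le m).$$

Then $p\le t_{j_2}\le\dots\le t_{j_{m+1}}$. It suffices to check the subsets obtained by deleting one node.

If $h$ is deleted, the earliest schedule of $j_1,\dots,j_m$ is at most $t$. If $j_i$ is deleted, put $h$ in its place in this sequence. The nodes before $h$ start by time $p$, with $j_1$, if present, at time $0$. Every arc used has length at most $c_{i-1}$. So $h$ and the nodes after it start by time $pc_{i-1}\le t_{j_{i+1}}$, and again the schedule is at most $t$.

At $t$, the left side of (2.4) equals $mp/M<p^2/M$. This contradicts the assumption on the gap. ∎

**Corollary 3.2.** For every $p$ and $\rho$ there is a regular clique on $p$ nodes such that $\operatorname{gap}(P_{p-1}(K))>\rho$, and every relaxation defined by fewer than $2^p-1$ linear inequalities in $t$ has gap greater than $\rho$.

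**Proof.** Take $M>\rho p^2$ in Theorem 3.1. ∎

**Example 3.1.** Let $K=\{0,1,2,3\}$, with node $i$ in layer $i$ and $a_i=100^i$. Consider $t=(10001,0,1,101)$. The table shows that $t\in P_3(K)$.

| Deleted node | Sequence | Starting times, in that order |
|---|---|---|
| 0 | 1, 2, 3 | 0, 1, 2 |
| 1 | 0, 2, 3 | 0, 1, 2 |
| 2 | 1, 0, 3 | 0, 100, 101 |
| 3 | 1, 2, 0 | 0, 1, 10001 |

Inequality (2.4) reads $t_1+10^{-2}t_2+10^{-4}t_3+10^{-6}t_0\ge1$. Its left side at $t$ is $0.030101$. So on these four operations, all facets with at most three coefficients together leave a gap greater than $33$.

We now take the size of the arc lengths into account.

**Theorem 3.3.** For $2\le k<p$ and $\Delta\ge1$, the following bounds hold, even if only layered cliques are allowed.

(i) $\Gamma(p,k,\Delta)\ge p/k$.

(ii) $\Gamma(p,k,\Delta)\ge(p\Delta)^{1/k}/(21k)$.

(iii) If $p\ge2k+1$, then $\Gamma(p,k,\Delta)\ge\Delta^{1/(2k)}/18$.

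**Proof.** (i) Take $p$ nodes and all arc lengths equal to $1$. Uniformly random sequences show that the vector with all entries $(k-1)/2$ lies in $P_k(K)$. Every schedule has $\sum_js_j\ge p(p-1)/2$. So the gap is at least $(p-1)/(k-1)\ge p/k$.

(ii) Put $m=k-1$ and $n=p-m$. Then $n\ge2$ and $n\ge p/k$. Hence

$$\lambda^*:=(n\Delta/k)^{1/k}\ge(p\Delta)^{1/k}/3.$$

If $\lambda^*<n$, the claim follows from (i). Otherwise let $a=\lfloor\lambda^*/n\rfloor$ and $\lambda=na$, so that $\lambda^*/2\le\lambda\le\lambda^*$.

Let layer $0$ be a set $X$ of $n$ nodes, and let layer $i$ consist of one node $i$, for $1\le i\le m$. Put $a_0=a$ and $a_i=ka\lambda^i$ for $i\ge1$. The largest arc length is $a_m=k\lambda^k/n\le\Delta$. Define

$$t_1=1,\qquad t_i=2ka\lambda^{i-2}\quad(2\le i\le m),\qquad t_h=2ka\lambda^{m-1}\quad(h\in X).$$

To see that $t\in P_k(K)$, let $|H|=k$. If $H$ contains $1,\dots,m$, it contains just one $h\in X$. The earliest schedule of $h,1,\dots,m$ is then at most $t$.

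Otherwise some $i\in\{1,\dots,m\}$ is missing from $H$. Sequence first the nodes of $H$ among $1,\dots,i-1$, then $H\cap X$, and then the nodes of $H$ among $i+1,\dots,m$. The first group starts by time $k$, with node $1$, if present, at time $0$. Every arc used has length at most $a$, except possibly the arc entering $X$, whose length is at most $ka\lambda^{i-1}$. So the last two groups start by time $2ka\lambda^{i-1}$, and the schedule is at most $t$.

Now let $s$ be any schedule for $K$, and let $h$ be the $(\lfloor n/2\rfloor+1)$-st node of $X$ in it. Then

$$\frac\lambda3\le\lfloor n/2\rfloor a\le s_h\le\frac2n\sum_{u\in X}s_u.$$

Lemma 2.2, with $J=(1,\dots,m)$ and $R=\lambda/3$, shows that

$$\frac{3s_1}\lambda+\sum_{i=2}^m\frac{s_i}{a_{i-1}}+\frac2{na_m}\sum_{u\in X}s_u\ge1.$$

At $t$ the left side equals $(2k+3)/\lambda$. The gap is therefore at least $\lambda/(2k+3)\ge(p\Delta)^{1/k}/(21k)$.

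(iii) We may assume $\Delta^{1/(2k)}\ge18$. Put $\lambda=\lfloor(\Delta/k^2)^{1/(2k)}\rfloor$, which is at least $\Delta^{1/(2k)}/3$. Let $m=2k$. Take one node $h$ in layer $0$ and one node $i$ in each layer $i=1,\dots,m$. Let $a_i=k^2\lambda^i$, so that $a_m\le\Delta$. Give $h$ the index $m+1$, and put

$$t_1=0,\qquad t_j=3k\lambda^{j-2}\quad(2\le j\le m+1).$$

Let $|H|=k$. Unless $H$ contains both $1$ and $h$, sequencing by increasing layer gives a schedule that is at most $t$.

If $H$ contains both, it misses $k+1$ of the nodes $2,\dots,m$. Choose one of these, $i$, uniformly at random, and put $h$ in its place in the increasing sequence. Node $1$ starts at time $0$. Any other node $j\in H$ starts by time $k$ if $j<i$, and by time $k+a_{i-1}$ if $j>i$. Hence

$$\mathbb Es_j\le k+\frac1k\sum_{i=2}^{j-1}a_{i-1}\le3k\lambda^{j-2}.$$

Thus $t\in P_k(K)$. The left side of (2.4) at $t$ is $m\cdot3/(k\lambda)=6/\lambda$, so the gap is at least $\lambda/6$. ∎

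## 4. Constructing Schedules from a Point of a Relaxation

In the examples, a node with large $t_h$ is forced to start early, and only a long chain reveals this. We now identify such nodes in an arbitrary clique and move them forward.

Let $\tau(U)$ be the length of a shortest Hamilton path on $U\subseteq K$, with $\tau(\emptyset)=0$. By the triangle inequality, $\tau$ is monotone under inclusion. We need two facts about paths.

**Lemma 4.1.** Suppose $\min\{d_{uv},d_{vu}\}\le\delta$ for all $u,v\in U$.

(i) $U$ can be ordered so that $d_{uv}\le2\delta$ whenever $u$ comes before $v$.

(ii) If also $\tau(G)\le\theta$ for all $G\subseteq U$ with $|G|\le g$, then $\tau(U)\le\lceil|U|/g\rceil(\theta+2\delta)$.

**Proof.** Orient each pair along an arc of length at most $\delta$. In a tournament, a node of maximum indegree is reachable from every other node in at most two steps [10]. Put such a node last and repeat on the remaining nodes. This proves (i). For (ii), cut the order into consecutive groups of at most $g$ nodes and concatenate their shortest Hamilton paths. ∎

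The second fact rests on a theorem of Friggstad and Swamy [7, Theorem 1.3]. In a directed metric with a specified source and sink, consider a nonnegative unit flow from source to sink. Suppose every nonempty set of the other nodes has inflow plus outflow at least $2\beta$, where $1/2<\beta\le1$. The theorem gives a Hamilton path from source to sink whose length is at most $c/(2\beta-1)$ times the cost of the flow, with $c$ an absolute constant.

**Lemma 4.2.** There is an absolute constant $c_0\ge1$ with the following property. If a random, possibly empty, path in $G\subseteq K$ always has length at most $R$, and contains each node of $G$ with probability at least $3/4$, then $\tau(G)\le c_0R$.

**Proof.** Add a source and a sink to $G$. Give length $0$ to the arcs leaving the source or entering the sink, and length $\max d_{ij}$ to the other new arcs. The triangle inequality is preserved. Extend the random path to a source-sink path. Its mean incidence vector is a flow as above, with $\beta=3/4$ and cost at most $R$. ∎

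For the rest of this section, fix a number $A\ge16$ and a vector $t$ satisfying

$$t\ge L,\qquad\min\{d_{ij},d_{ji}\}\le t_i+t_j\quad(i\ne j).\tag{4.1}$$

These inequalities hold on $P_2(K)$. Call a node *urgent* if its coordinate is less than $1/4$. By (4.1) there is at most one urgent node. If it exists, we denote it by $o$.

Let $\omega(h)$ be the least integer $l\ge0$ with $t_h\le2^l$. Then $2^{\omega(h)}\le4t_h$ unless $h$ is urgent. Put $V_l=\{h:\omega(h)\le l\}$, so that $V_{-1}=\emptyset$. For $0\le l\le\omega(h)$ define

$$D_l(h)=\max_{j\in V_{l-1}}d_{jh},\qquad x_l(h)=\frac{2^l}{D_l(h)},$$

with $D_l(h)=0$ and $x_l(h)=\infty$ if $V_{l-1}$ is empty. A small value of $x_l(h)$ means that it is expensive to insert $h$ around time $2^l$.

Put $\Lambda=2+2\ln^2p$. Let $e(h)$ be the largest $l\in\{0,\dots,\omega(h)\}$ such that

$$x_l(h)\ge\frac1A\qquad\text{or}\qquad\sum_{i=l}^{\omega(h)}x_i(h)\ge\frac\Lambda A.$$

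It exists because $x_0(h)=\infty$. By maximality,

$$x_l(h)<\frac1A\quad\text{for }e(h)<l\le\omega(h),\qquad\sum_{l=e(h)+1}^{\omega(h)}x_l(h)<\frac\Lambda A.\tag{4.2}$$

Finally, let $U_l=\{h:e(h)\le l\}$. Note that $V_l\subseteq U_l$.

**Theorem 4.3.** Suppose that

(a) $\tau(U_l)\le A2^l$ for all $l\ge0$;

(b) $L_h\le A2^l$ for all $l\ge0$ and $h\in U_l$;

(c) $d_{oh}\le A$ for all $h\in U_0$, if there is an urgent node.

Then $64At\in P(K)$.

**Proof.** *Choice of levels.* We construct random numbers $Z_l\ge A$ and random levels $f(h)$ such that

$$e(h)\le f(h)\le\omega(h),\qquad D_{f(h)}(h)\le Z_{f(h)}2^{f(h)},\qquad\mathbb EZ_l\le6A.\tag{4.3}$$

Take independent $\xi_l$, uniform on $(0,1]$, and put

$$Z_l=\max\left\{A,\ \min\left\{pA,\ \frac A{\xi_l\ln p}\right\}\right\}.$$

Integration gives

$$\mathbb EZ_l\le A+\frac A{\ln p}\bigl(1+\ln(p\ln p)\bigr)\le4A.$$

If $x_{e(h)}(h)\ge1/A$, take $f(h)=e(h)$. For any other $h$, the numbers $x_l(h)$ with $e(h)\le l\le\omega(h)$ are all less than $1/A$, and their sum is at least $\Lambda/A$.

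Discard those that are less than $1/(pA)$. The quantity $D_l(h)$ takes at most $p$ values. For each value, the discarded numbers are distinct terms of a geometric progression of ratio $2$, so they sum to at most $2/(pA)$. The retained numbers therefore sum to at least $(\Lambda-2)/A=2\ln^2p/A$.

For a retained level $l$, the event $Z_l\ge1/x_l(h)$ has probability at least $Ax_l(h)/\ln p$. The probability that it fails at every retained level is thus at most $\exp(-2\ln p)=p^{-2}$. With probability at least $1-1/p\ge2/3$, every such $h$ has a successful level, which we take as $f(h)$. Conditioning on this event gives (4.3).

*The sequence.* Put $o$ first, if it exists. Continue with the classes

$$F_l=\{h\text{ not urgent}:f(h)=l\}\subseteq U_l$$

in increasing order of $l$. Traverse each class by a path of length at most $A2^l$, which is possible by (a).

Let $h$ be the first node of $F_l$, and let $u$ be its predecessor, if any. We claim that

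$$d_{uh}\le(A/2+Z_l)2^l.\tag{4.4}$$

If $l=0$, then $u=o$ and (c) applies. If $l\ge1$, then $u\in U_{l-1}$. By (4.3) and the triangle inequality, it suffices to find $j\in V_{l-1}$ with $d_{uj}\le A2^{l-1}$.

If $u\in V_{l-1}$, take $j=u$. Otherwise $e(u)<l\le\omega(u)$, and (4.2) gives a node $j\in V_{l-1}$ with $d_{ju}>A2^l$. Both $u$ and $j$ lie on a Hamilton path of $U_{l-1}$ of length at most $A2^{l-1}$. On that path $u$ must precede $j$, so $d_{uj}\le A2^{l-1}$. This proves (4.4).

Let $s$ be the earliest schedule of the sequence. The starting time of a node is at most the largest release date up to and including that node, plus the length of the path leading to it. For a node $h$ that is not urgent, (b) and (4.4) give

$$s_h\le A2^{\omega(h)}+\sum_{l=0}^{\omega(h)}(3A/2+Z_l)2^l.$$

Hence $\mathbb Es_h\le16A2^{\omega(h)}\le64At_h$. Also $s_o=L_o\le t_o$. Proposition 2.1(i) completes the proof. ∎

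To verify (a)–(c) we shall use chains drawn from one common list of nodes. Call a sequence of distinct nodes *aligned* if $d_{uv}<d_{vu}$ whenever $u$ comes before $v$. An aligned sequence is determined by its node set.

**Lemma 4.4.** For each nonempty $V_l$ one can choose an *anchor* $b_l\in V_l$ with $d_{jb_l}\le16\cdot2^l$ for all $j\in V_l$. This can be done so that deleting consecutive repetitions from the sequence of anchors leaves an aligned sequence.

**Proof.** By (4.1) and Lemma 4.1(i), each nonempty $V_l$ contains a node $b$ with $d_{jb}\le4\cdot2^l$ for all $j\in V_l$. Use such a node at the first nonempty level. At each later level, keep $b_{l-1}$ if it meets the required bound, and otherwise choose such a node again.

Suppose the anchor changes at level $l$, and let $u$ be any earlier anchor. For some $j\in V_l$,

$$16\cdot2^l<d_{jb_{l-1}}\le d_{jb_l}+d_{b_lu}+d_{ub_{l-1}}\le4\cdot2^l+d_{b_lu}+8\cdot2^l.$$

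Thus $d_{b_lu}>4\cdot2^l\ge d_{ub_l}$. In particular $b_l\ne u$. ∎

**Lemma 4.5.** Let $\sigma\ge1$ be an integer and let $h\in U_l$. Let $m\ge0$ be the least integer with $l+m\sigma\ge\omega(h)$. Then

$$J=(b_l,b_{l+\sigma},\dots,b_{l+(m-1)\sigma})$$

is a well-defined chain for $h$, and for every $R>0$,

$$\psi_R(J,h;t)\le\frac{2^l}R+\frac{2^\sigma\min\{m,\Lambda\}}A.\tag{4.5}$$

**Proof.** Suppose $e(h)\le n<\omega(h)$. By (4.2), $D_{n+1}(h)>A2^{n+1}\ge32\cdot2^n$. So $V_n$ is nonempty, and $b_n\ne h$ because $h\notin V_n$. Since $D_{n+1}(h)\le16\cdot2^n+d_{b_nh}$, we obtain

$$d_{b_nh}\ge\frac{D_{n+1}(h)}2=\frac{2^n}{x_{n+1}(h)}.$$

The term of $\psi_R$ belonging to the anchor $b_n$ has denominator $d_{b_nh}$ and numerator at most $2^{n+\sigma}$. It is therefore at most $2^\sigma x_{n+1}(h)$. By (4.2), these $m$ terms sum to at most $2^\sigma\min\{m,\Lambda\}/A$. The remaining term is at most $2^l/R$, also when $m=0$. ∎

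## 5. The Strength of Sparse Facets

We divide the $k$ available nodes into $r$ anchors and $g$ nodes whose positions are to be compared.

**Theorem 5.1.** There is an absolute constant $C_1\ge1$ such that, for integers $g\ge2$ and $r\ge0$ with $g+r<p$,

$$\Gamma(p,g+r,\Delta)\le C_1\left(\frac pg+\min\{r+1,\Lambda\}\left(\frac{p\Delta}g\right)^{1/(r+2)}\right).$$

**Proof.** Let $t\in P_{g+r}(K)$. Put

$$q=p/g,\qquad\lambda=(q\Delta)^{1/(r+2)},\qquad\mu=\min\{r+1,\Lambda\}.$$

Let $C_0=16c_0+32$, and apply the construction of Section 4 with $A=2C_0(q+\mu\lambda)$. Let $\sigma$ be the least integer with $2^\sigma\ge\lambda$. Since $\lambda>1$, we have $\sigma\ge1$ and $2^\sigma\le2\lambda$. Let $l^*$ be the least nonnegative integer with $2^{l^*}\ge\lambda/q$.

First let $l\ge l^*$ and $h\in U_l$. We claim that the chain of Lemma 4.5 has $m\le r$. Indeed, if $m\ge1$, then $\omega(h)>e(h)$, and (4.2) gives

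$$2^{\omega(h)}<\frac\Delta A\le\frac\Delta\lambda=\frac{\lambda^{r+1}}q\le2^{l+r\sigma}.$$

Hence the chains of all nodes of $U_l$ lie in one set $B$ of at most $r$ anchors. Moreover, for $R=8\cdot2^l$, the right side of (4.5) is at most $1/4$.

Let $G\subseteq U_l$ with $|G|\le g$. Since $|G\cup B|\le g+r$, there is a random schedule on $G\cup B$ with mean at most $t$. By (2.1),

$$\Pr[s_h\ge R]\le1/4\qquad(h\in G).\tag{5.1}$$

This has four consequences.

- Taking $G=\{h\}$ gives $L_h<R$.
- Taking $G=\{h,h'\}$, both nodes start before $R$ with positive probability. So $\min\{d_{hh'},d_{h'h}\}<R$.
- Take $G=\{o,h\}$, where $h\ne o$. If $h$ precedes $o$, then $s_o\ge1$, which has probability less than $1/4$. So with positive probability $o$ precedes $h$ and $s_h<R$. This gives $d_{oh}<R$.
- For general $G$, the nodes of $G$ starting before $R$ form a path of length at most $R$. Lemma 4.2 gives $\tau(G)\le c_0R$.

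Lemma 4.1(ii) now yields

$$\tau(U_l)\le\lceil q\rceil(c_0+2)R\le C_0q2^l.$$

So the conditions of Theorem 4.3 hold at all levels $l\ge l^*$.

If $0\le l<l^*$, then $U_l\subseteq U_{l^*}$ and $2^{l^*}<2\lambda/q$. Hence $\tau(U_l)\le2C_0\lambda\le A$. For $h\in U_l$, both $L_h$ and $d_{oh}$ are less than $8\cdot2^{l^*}\le16\lambda\le A$. The conditions hold at these levels too, and $64At\in P(K)$. ∎

For $g=2$, Lemma 4.2 is not needed, since the second consequence already bounds $\tau(G)$.

**Theorem 5.2.** There are absolute constants $c,C>0$ such that, for $2\le k<p$ and $\Delta\ge1$,

$$\frac ck\left(p+(p\Delta)^{1/k}\right)\le\Gamma(p,k,\Delta)\le C\left(p+k(p\Delta)^{1/k}\right).$$

In particular, $\Gamma(p,k,\Delta)=\Theta(p+(p\Delta)^{1/k})$ for each fixed $k\ge2$.

**Proof.** Use Theorem 3.3(i) and (ii), and Theorem 5.1 with $g=2$ and $r=k-2$. ∎

Thus the facets with at most two coefficients have worst-case gap $\Theta(p+\sqrt{p\Delta})$. Those with at most three have worst-case gap $\Theta(p+\sqrt[3]{p\Delta})$ for $p\ge4$.

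We next let the support size grow. Let $\kappa(p,\rho,\Delta)$ be the least $k\ge2$ with $\Gamma(p,k,\Delta)\le\rho$. Clearly $\kappa\le p$.

**Theorem 5.3.** For $\Delta\ge1$ and $\rho\ge\max\{2,\ln^3p\}$,

$$\kappa(p,\rho,\Delta)=\Theta\left(\min\left\{p,\ 1+\frac p\rho+\frac{\ln\Delta}{\ln\rho}\right\}\right),$$

with absolute implied constants. The lower bound holds for all $\rho\ge2$.

**Proof.** *Lower bound.* Put $k=\kappa$. If $2k+1>p$, then $k\ge p/2$. Otherwise Theorem 3.3 gives $k\ge p/\rho$ and $\Delta^{1/(2k)}\le18\rho\le\rho^6$. The latter implies $k\ge\frac1{12}\log_\rho\Delta$.

*Upper bound.* Let $\rho_0=(8C_1)^{12}$. If $\rho<\rho_0$, then $\kappa\le p\le\rho_0p/\rho$. Otherwise put

$$g=\lceil2C_1p/\rho\rceil+1,\qquad r=\lceil4\log_\rho\Delta\rceil+2.$$

It suffices to show $\kappa\le g+r$, so we may assume $g+r<p$. We have

$$C_1p/g\le\rho/2,\qquad(p\Delta/g)^{1/(r+2)}\le(\rho\Delta)^{1/(r+2)}\le\rho^{1/4},\qquad\Lambda\le4\ln^2p\le4\rho^{2/3}.$$

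Theorem 5.1 gives $\Gamma(p,g+r,\Delta)\le\rho/2+4C_1\rho^{11/12}\le\rho$. ∎

For $2\le\rho<\ln^3p$, the lower bound and the trivial estimate $\kappa\le p$ determine $\kappa$ only within a factor $O(\rho)$. We do not know whether the formula holds throughout that range.

The dependence on $\Delta$ concerns weighted objectives, and does not occur for $\max_jt_j$. Suppose $2\le k\le p$ and $t\in P_k(K)$ has all entries at most $z$. Then (5.1) holds for all $k$-sets with $R=4z$, by Markov's inequality. Lemmas 4.1 and 4.2 give a schedule whose starting times are all $O(pz/k)$.

## 6. Approximation by Dense Inequalities

By Corollary 3.2, a guarantee independent of $\Delta$ requires inequalities of full support, and at least $2^p-1$ inequalities in all. The chain inequalities provide such a guarantee at nearly this size.

Let $\mathcal S$ be the system consisting of $t\ge0$, the inequalities (2.2) with $J$ aligned, and the inequalities (2.3) with $J$ aligned and $J'$ an initial segment of $J$. Each node has at most $2^{p-1}$ aligned chains, so $|\mathcal S|\le p^32^p$.

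**Theorem 6.1.** For every clique, the relaxation defined by $\mathcal S$ has gap $O(p)$. Given $t\ge0$, one can find a violated chain inequality, or establish that there is none, in $O(p^3)$ arithmetic operations and comparisons.

**Proof.** Let $t$ satisfy $\mathcal S$. Nonnegativity and the inequalities with empty chains imply (4.1). Apply the construction of Section 4 with any $A\ge16\Lambda$.

Fix $l\ge0$. For $h\in U_l$, let $J_h$ be the chain of Lemma 4.5 with $\sigma=1$, after deleting consecutive repetitions. Each deletion removes a nonnegative term from $\psi_R$. Hence

$$\psi_R(J_h,h;t)<1/4\qquad\text{whenever }R>8\cdot2^l.\tag{6.1}$$

By Lemma 4.4, the chains $J_h$, $h\in U_l$, are initial segments of one aligned sequence. The corresponding inequalities (2.2) and (2.3) therefore belong to $\mathcal S$. Together with (6.1), they give

$$L_h\le8\cdot2^l,\qquad\min\{d_{hh'},d_{h'h}\}\le8\cdot2^l,\qquad d_{oh}\le8\cdot2^l\tag{6.2}$$

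for $h,h'\in U_l$. For the last bound, use (2.3) with $h'=o$ and $J'$ empty, noting that $t_o/d_{ho}<1/4$.

Now choose $A=32p$, which is at least $16\Lambda$. Lemma 4.1(i) gives $\tau(U_l)\le16p2^l$. By Theorem 4.3, $2048p\,t\in P(K)$.

For separation, fix $h$ and give each arc $(i,j)$ with $i\ne h$ the length $t_j/d_{ih}$. One shortest path computation finds the distances $\operatorname{dist}(j,h)$ for all $j$ in $O(p^2)$ operations. Then

$$\min_J\psi_R(J,h;t)=\min_{j\in K}\left\{\frac{t_j}R+\operatorname{dist}(j,h)\right\}.$$

At most $p$ values of $R$ are needed for each $h$, and the two chains in (2.3) can be optimized independently. The total is $O(p^3)$. ∎

A larger system, still of size $2^{(1+o(1))p}$, reduces the gap to $O(\log^2p)$. We make no claim about its separation problem.

**Theorem 6.2.** For every clique and every integer $g$ with $2\le g\le p$, there is a system of at most $2^{p+1}p^{2g}$ valid inequalities in $t$ whose gap is $O(p/g+\log^2p)$. In particular, $2^{p+O(p/\log p)}$ inequalities suffice for gap $O(\log^2p)$.

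**Proof.** Let $G\subseteq K$ with $2\le|G|\le g$, and put $R_G=\tau(G)/(2c_0)>0$. By Lemma 4.2, every distribution on the paths in $G$ of length at most $R_G$ misses some node with probability greater than $1/4$. The minimax theorem gives a probability vector $y^G$ on $G$ such that every such path misses nodes of total weight at least $1/4$. Fix one such vector for each $G$.

In any schedule, the nodes of $G$ that start before $R_G$ form such a path. By Lemma 2.2, the inequality

$$\sum_{h\in G}y^G_h\,\psi_{R_G}(J_h,h;t)\ge\frac14\tag{6.3}$$

is therefore valid for any choice of chains $J_h$.

Add to $\mathcal S$ all inequalities (6.3) in which the $J_h$ are initial segments of a common aligned sequence. Such an inequality is specified by that sequence and by at most $g$ pairs $(h,|J_h|)$. So there are at most $2^pp^{2g}$ of them, and the bound on the size follows.

Let $t$ satisfy the enlarged system, and take

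$$A=16\Lambda+32(c_0+1)p/g.$$

Statements (6.1) and (6.2) hold as before. For $G\subseteq U_l$, comparing (6.1) with (6.3) gives $R_G\le8\cdot2^l$, that is, $\tau(G)\le16c_02^l$. By Lemma 4.1(ii),

$$\tau(U_l)\le\lceil p/g\rceil\cdot16(c_0+1)2^l\le A2^l.$$

Theorem 4.3 shows that the gap is at most $64A$. For the last assertion, take $g=\lceil p/\ln^2p\rceil$. ∎
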